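# A Sharp Factor of Two for Regular Choice Models with Supermodular Odds in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Choice network revenue management is tractable for a multinomial-logit segment because the odds of buying a product, relative to buying nothing, are modular in the offer set. Talluri asked whether tractability survives when the odds are supermodular. We determine how much of it does. For a regular choice model with supermodular odds on $J$ products, the sales-based linear program ($SBLP$), with $2J$ inequalities, is within a factor of two of the choice deterministic linear program ($CDLP$). We prove that this factor is optimal, even for one segment and one resource. For every fixed $\epsilon\in(0,1)$, reaching $2-\epsilon$ (i) requires size $2^{\Omega(J)}$ of any linear or semidefinite relaxation whose constraints do not depend on the fares, even for a random-utility model with polynomially many rankings; (ii) requires $2^{\Omega(J)}$ queries when the regular model is given by an oracle; and (iii) is NP-hard for explicitly listed rankings, assuming the Small-Set Expansion Hypothesis. The proof of (i) combines a new construction with a recent rank inequality of Pelleriti and Pokutta. Without regularity, two products with non-modular odds rule out every finite factor in the oracle model.

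**Key words.** assortment optimization, network revenue management, supermodularity, extended formulations

## 1 Introduction and literature review

An airline or a hotel decides in each period which products to offer, and its customers choose among them. The products share perishable resources, and the resulting dynamic program is too large to solve. The usual substitute is the $CDLP$ of Gallego, Iyengar, Phillips, and Dubey [9] and Liu and van Ryzin [13], which has a column for every offer set. For multinomial-logit (MNL) segments with disjoint consideration sets, Gallego, Ratliff, and Shebalov [10] reduce it to the compact $SBLP$.

Talluri [18] explains this tractability through the odds $P_j(S)/P_0(S)$. Generating a column amounts to maximizing a signed sum of odds, and for MNL the odds are modular. In §4.3 of that paper he considers the larger class in which they are supermodular. He observes that the mixed signs obstruct supermodular maximization, and suggests that the modular case may be the only one with efficient separation. No lower bound for the class is proved there, and we know of none since.

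Particular models beyond MNL have turned out to be tractable. They include the general attraction model [10], the standard nested logit (Davis, Gallego, and Topaloglu [6]) and the Markov chain model (Feldman and Topaloglu [7]). At the other extreme, Aouad, Farias, Levi, and Segev [1] show that general ranking models are NP-hard to approximate within $J^{1-\epsilon}$. The work closest to ours is Gallego and Berbeglia [8]. They use auxiliary MNL models and prophet inequalities to obtain factor-two guarantees for several choice models. Their argument adapts directly to regular models with supermodular odds, so hardness as in [1] cannot hold for this class. The remaining question is whether cuts, extra variables or better algorithms can close the factor of two.

We show that they cannot. Our contributions are the following.

(i) For a random-utility model in the class, every fare-independent linear or semidefinite relaxation with ratio $2-\epsilon$ has size $2^{\Omega(J)}$ (Theorem 2). The size needed therefore jumps from $2J$ at ratio two to exponential, like $CDLP$ itself, at any smaller ratio.

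(ii) The same threshold holds for algorithms. This is unconditional for regular models given by an oracle (Theorem 3), and conditional on the Small-Set Expansion Hypothesis for explicit rankings (Theorem 4).

(iii) Separation stays polynomial if one product of an MNL model is given arbitrary supermodular odds. With two such products and no regularity, every finite factor needs exponentially many queries (Proposition 1).

The three theorems rest on one construction, given in §3, which turns a submodular function into a choice model of the class.

### 1.1 Notation

We write $J$ for the set of products and for its size. Product $j$ has fare $r_j\ge0$. The resource-product incidence matrix is $A$, the capacity vector is $c$, and there are $T$ periods. We abbreviate $S\cup\{i\}$ to $S+i$ and $S\setminus\{i\}$ to $S-i$, and write $[m]=\{1,\dots,m\}$.

A set function $g$ is *supermodular* if its increments $\Delta_ig(S)=g(S+i)-g(S)$ are nondecreasing in $S\not\ni i$. Let $\mathcal F$ be the class of nonnegative, nondecreasing, supermodular functions. It is closed under sums. It is also closed under products, because
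$$\Delta_i(gg')(S)=g(S+i)\,\Delta_ig'(S)+g'(S)\,\Delta_ig(S).$$

### 1.2 Demand model

A customer offered $S$ buys $j\in S$ with probability $P_j(S)$, and buys nothing with probability $P_0(S)>0$. We put $P_j(S)=0$ for $j\notin S$. The model is *regular* if $P_j(S+i)\le P_j(S)$ for all $j\in S\cup\{0\}$.

In a *ranking model* the customer draws a list of products and buys the first one on it that is offered, if any. These are the random-utility models, and they are regular.

The model has *supermodular odds* if each function $O_j(S)=P_j(S)/P_0(S)$ is supermodular. Such odds are nondecreasing: for $j\in S$ and $i\notin S$ we have $\Delta_iO_j(S)\ge\Delta_iO_j(S-j)=0$.

The regular models with supermodular odds include the general attraction model, for which $O_j(S)=v_j/(v_0+\sum_{i\notin S}w_i)$ when $j\in S$. Hence they include MNL and independent demand. They also include models with independent utilities, having continuous distributions $F_i$ with $F_i(0)>0$, and an outside option of utility zero. There, for $j\in S$,
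$$O_j(S)=\int_0^\infty\prod_{i\in S-j}\frac{F_i(u)}{F_i(0)}\;\frac{dF_j(u)}{F_j(0)} .$$

### 1.3 Dynamic program and separation

Let $R(S)=r\cdot P(S)$ and $R^*=\max_SR(S)$. The *sales polytope* is $\mathcal P=\operatorname{conv}\{P(S):S\subseteq J\}$. Suppose segment $l$ arrives with probability $\lambda_l$ and has sales polytope $\mathcal P_l$. The segment-based program of [18] is then
$$V^{SDCP}=\max\Big\{T\sum_l\lambda_l\,r\cdot x_l\;:\;T\sum_l\lambda_lAx_l\le c,\ \ x_l\in\mathcal P_l\Big\}.\tag{1}$$
It is an upper bound on the value $V^{DP}$ of the dynamic program, and it equals $V^{CDLP}$ when consideration sets are disjoint. Its separation problem is to maximize $\sum_j\theta_jO_j(S)$ for given signed coefficients $\theta_j$. In particular, $R(S)>z$ if and only if $\sum_j(r_j-z)O_j(S)>z$.

Our lower bounds use one segment, an arrival in every period, and one resource of capacity $T$. In that case
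$$V^{DP}=V^{CDLP}=V^{SDCP}=TR^*,$$
so a lower bound for approximating $R^*$ applies to all three values.

## 2 Approximations and upper bounds

A *relaxation of size $s$* is a set $\mathcal Q\supseteq\mathcal P$ that is the projection of a set described by linear equations and one linear matrix inequality of order $s$. A linear program with $s$ inequalities is the diagonal case. As with $SBLP$, the description may depend on the choice model in any way, but not on the fares. The relaxation has *ratio* $\alpha$ if $r\cdot x\le\alpha R^*$ for all $x\in\mathcal Q$ and all fares $r\ge0$.

Put $v_j=O_j(\{j\})$. The $SBLP$ constraints with these weights define
$$\mathcal M=\Big\{x\;:\;0\le x_j\le v_j\Big(1-\sum_ix_i\Big)\ \ \forall j\Big\}.$$
Let $V^{SBLP}$ be the value of (1) with each $\mathcal P_l$ replaced by the corresponding $\mathcal M_l$. The next result is the argument of [8] in polyhedral form, and we claim no novelty for it.

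**Theorem 1.** *For a regular model with supermodular odds, $\mathcal M\subseteq\mathcal P\subseteq2\mathcal M$. Thus $2\mathcal M$ is a relaxation of size $2J$ and ratio two. If all segments follow such models, then $V^{SBLP}\le V^{SDCP}\le2V^{SBLP}$ on every network.*

*Proof.* Let $x=P(S)/2$. By regularity, $x_j\le P_j(\{j\})/2\le v_j/2\le v_j(1-\sum_ix_i)$. Hence $\mathcal P\subseteq2\mathcal M$.

Given $\theta\in\mathbb R^J$, let $z\ge0$ solve $z=\sum_jv_j(\theta_j-z)^+$. For $x\in\mathcal M$ and $x_0=1-\sum_ix_i$,
$$\theta\cdot x-z=\sum_j(\theta_j-z)x_j-zx_0\le x_0\Big(\sum_jv_j(\theta_j-z)^+-z\Big)=0 .$$
For $S=\{j:\theta_j>z\}$, monotonicity of the odds gives
$$\theta\cdot P(S)-z=P_0(S)\Big(\sum_{j\in S}(\theta_j-z)O_j(S)-z\Big)\ge0 .$$
Hence $\mathcal M\subseteq\mathcal P$. The last claim follows because halving sales preserves the capacity constraints. □

## 3 A family of models with supermodular odds

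Fix $\epsilon\in(0,1)$. Let $\zeta\le\epsilon/11$ be the reciprocal of a positive integer, and put $\delta=\zeta^2/2$. Then
$$(2-\epsilon)(1+3\zeta)\le2-5\zeta.\tag{2}$$
From now on, implied constants and degrees of polynomials may depend on $\epsilon$.

As in the classical tight example for the prophet inequality, we use a product $h$ that is expensive and rarely wanted. It can earn about one unit of revenue, and the cheap products together can earn another. To collect both, the firm must find many cheap products that jointly take little demand away from $h$.

### 3.1 Construction

Let $U$ be a set of $n$ products, let $J=U+h$, and let $1\le k\le n$ be an integer. Let $f$ be a submodular function on the subsets of $U$, with $f(\emptyset)=0$ and increments in $[0,1]$. Put
$$p=\frac1{2n},\qquad\tau=\Big\lceil\frac1{\zeta pk}\Big\rceil,\qquad\eta=\frac{p^3}{2\cdot4^{\tau}} .$$
Then $1/\zeta\le\tau pk\le2/\zeta$, $\tau\ge2/\zeta$ and $\eta\le\zeta$.

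For $S\subseteq U$ with $s=|S|$, define
$$\omega(s)=p\sum_{t=0}^{\tau-1}(1-ps)^t,\qquad a(S)=(1-pf(S))^\tau .$$
Note that $s\,\omega(s)=1-(1-ps)^\tau$. Choose any numbers $\pi_j(S)\ge0$, $j\in S$, with sum $1-a(S)$. The model is
$$P_j(S)=P_j(S+h)=\frac{\omega(s)+\eta\pi_j(S)}{1+\eta}\quad(j\in S),\qquad P_h(S+h)=\frac{\eta\,a(S)}{1+\eta}.\tag{3}$$
Its no-purchase probabilities are
$$P_0(S+h)=\frac{(1-ps)^\tau}{1+\eta},\qquad P_0(S)=\frac{(1-ps)^\tau+\eta\,a(S)}{1+\eta}.$$

**Lemma 1.** *Model (3) is regular and has supermodular odds.*

*Proof.* The term $t=1$ gives $\omega(s)-\omega(s+1)\ge p^2\ge\eta$. So $P_j$, for $j\in S$, does not increase when a product is added. The same is clear for $P_h$ and $P_0$.

Define
$$g(S)=\frac{a(S)}{(1-ps)^\tau}=\Big(1+\frac{p\,(s-f(S))}{1-ps}\Big)^{\tau}\le2^\tau .$$
Both $s-f(S)$ and $1/(1-ps)$ lie in $\mathcal F$, so $g\in\mathcal F$. The odds of $h$ equal $\eta g$ times the indicator that $h$ is offered, so $O_h\in\mathcal F$.

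Now let $j\in S\subseteq U$, and put
$$b(s)=\frac{\omega(s)}{(1-ps)^\tau}=p\sum_{t=1}^\tau(1-ps)^{-t}\le2^\tau .$$
Every term of the sum is increasing and convex in $s$. The term $t=1$ shows that the first differences of $b$ are at least $p^2$ and its second differences are at least $2p^3$. We have
$$O_j(S+h)=b(s)+\frac{\eta\pi_j(S)}{(1-ps)^\tau},\qquad O_j(S)=\frac{O_j(S+h)}{1+\eta g(S)} .$$
Both differ from $b(s)$ by at most $\eta4^\tau=p^3/2$. So their first and second differences with respect to products of $U-j$ are nonnegative. The increment with respect to $h$ is
$$O_j(S+h)\,\frac{\eta g(S)}{1+\eta g(S)},$$
which is nonnegative and nondecreasing in $S$. Thus $S'\mapsto O_j(S'+j)$ belongs to $\mathcal F$ on the subsets $S'$ of $J$. Multiplying by the indicator of $j\in S'$ gives $O_j\in\mathcal F$. □

We call $f$ a *coverage function* if each product owns some weighted *features*, of total weight at most one, and $f(S)$ is the weight of the features owned by at least one member of $S$.

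**Lemma 2.** *If $f$ is a coverage function with $n'$ features, then $\pi$ can be chosen so that (3) is a ranking model with at most $(n+1)^\tau+(n'+1)^\tau$ lists.*

*Proof.* With probability $1/(1+\eta)$ the customer makes $\tau$ independent draws. Each draw gives any particular product of $U$ with probability $p$, and is otherwise blank. She lists the products in order of first appearance, and so buys $j\in S$ with probability $\omega(s)$.

Otherwise she makes $\tau$ independent draws of features. Each owned feature has probability $p$ times its weight, and these probabilities sum to at most $1/2$. She lists the owners of the first feature drawn in a fixed order, then those of the second, and so on, skipping repetitions. She puts $h$ last. She buys nothing from $S$ with probability $a(S)$. Let $\pi_j(S)$ be her probability of buying $j$. □

In all our applications $n/k$ is bounded. So $\tau$ is bounded, the number of lists is polynomial in $n$ and $n'$, and $1/\eta=O(n^3)$.

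### 3.2 Revenue gap

For $B\subseteq U$, let $r^B$ assign fare $1+\eta$ to products in $B$, zero to those in $U\setminus B$, and $(1+\eta)/\eta$ to $h$.

- A set $G\subseteq U$ is *compressed* if $|G|=k$ and $f(G)\le\delta k$.
- A set $B\subseteq U$ is *expanding* if $f(S)\ge|S|-\delta k$ for every $S\subseteq B$ with $|S|\le k$.

**Lemma 3.** *Take the fares $r^B$. If $G\subseteq B$ is compressed, then $R(G+h)\ge2-2\zeta$. If $B$ is expanding, then $R^*\le1+3\zeta$.*

*Proof.* For $S\subseteq B$,
$$R(S+h)=1+\big[a(S)-(1-ps)^\tau\big]+\eta(1-a(S)).\tag{4}$$
We have $(1-pk)^\tau\le\exp(-1/\zeta)\le\zeta$ and $\tau p\delta k\le\zeta$. If $G$ is compressed, then $a(G)\ge1-\tau p\delta k\ge1-\zeta$. This gives the first claim.

For the second, deleting a product of fare zero cannot reduce revenue, by regularity. Neither can adding $h$. So it suffices to bound (4). If $s\le k$, the bracket is at most $\tau p(s-f(S))\le\zeta$. If $s>k$, take $S'\subseteq S$ of size $k$. The bracket is then at most $a(S')\le(1-pk)^\tau+\zeta\le2\zeta$. Finally, $\eta\le\zeta$. □

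## 4 Compact formulations

We now build one coverage function with many compressed sets and many expanding sets. A small relaxation will be unable to exclude that an expanding set contains most of a compressed one.

### 4.1 A rank inequality

The *psd rank* of a matrix $M$ is the least order of positive semidefinite matrices $A_x,B_y$ with $M_{xy}=\operatorname{tr}(A_xB_y)$. A random bit string is *$t$-wise uniform* if any $t$ of its bits are jointly uniform. We use two known results.

**Factorization theorem** (Gouveia, Parrilo, and Thomas [11]; Braun, Pokutta, and Zink [5]; see [15, Theorem 2.4]). *Take finitely many linear inequalities that are valid for a relaxation of size $s$. The matrix of their slacks at the points $P(S)$ has psd rank at most $s+1$.*

**Rank inequality** (Pelleriti and Pokutta [15, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ with the following property. Let the rows $x$ and columns $y$ of a finite matrix $M$ be labeled by bit strings $\phi(x)$ and $\psi(y)$ of equal length. Suppose both strings are $2d$-wise uniform for uniform $x$ and $y$, where $d\ge1$. Suppose $M_{xy}=F_y(\phi(x))\in[0,1]$, where each $F_y$ is a real polynomial of degree at most $d$. For $0<\rho<1$, obtain $\tilde\psi(y)$ by flipping each bit of $\psi(y)$ independently with probability $(1-\rho^2)/2$. If $E\,F_y(\tilde\psi(y))\le-\Delta<0$, the expectation being over $y$ and the flips, then*
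$$c_2\,(\operatorname{rank}_{\rm psd}M)^2\ge\Delta\exp\big(c_1d(1-\rho)^{3/2}\big).$$

### 4.2 Products and features

Our products are the local assignments to the edges of a hypergraph, as in the densest-subgraph instances of Bhaskara, Charikar, Guruswami, Vijayaraghavan, and Zhou [4]. The natural features would be the vertex-value pairs. Over a bounded alphabet these do not work, because the products of a single edge would share their features heavily. We therefore attach a random *tag* to each feature. Tags separate the products of one edge, while a global assignment remains compressed. Keeping the alphabet bounded is what makes the final exponent linear in $J$.

Put $K=60/\delta$. For a power of two $q$, put $N=q^7$, $H=8KN$ and $D=H/\delta$. Fix $q$ so large that
$$\Big(\frac K{\delta\sqrt q}\Big)^{15}\le\frac\delta{24N},\qquad2q^K\exp\Big(-\frac q{18K^6}\Big)\le\frac12,\qquad12\cdot2^K<q^8.\tag{5}$$
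Let $m$ be large, and put $k=Dm$ and $d=\lfloor m/C\rfloor$. Here $C\ge30\cdot2^KD$ is a sufficiently large constant. The vertex set $V$ consists of $K$ disjoint parts of size $m$. An *edge* $e$ has one vertex $e_i$ in each part $i$.

**Lemma 4.** *There are $k$ edges with the following properties.*

*(a) Every nonempty set of at most $2d$ edges contains an edge that has at most three vertices in the union of the others.*

*(b) For every $X\subseteq V$ with $|X|\le Km/(\delta\sqrt q)$, at most $2Km$ edges have $15$ or more vertices in $X$.*

*Proof.* Choose the edges independently and uniformly. Reveal the vertices of $t$ given edges one at a time. Each repeats an earlier vertex with conditional probability at most $t/m$. For $t\le2d$, the probability that some $t$ edges have at least $2t$ repeats is at most
$$(3k/t)^t\,2^{Kt}(t/m)^{2t}=(3\cdot2^KDt/m)^t\le5^{-t}.$$
These bounds sum to at most $1/4$. With fewer than $2t$ repeats, the vertices lying in two or more of the $t$ edges carry fewer than $4t$ incidences. This gives (a).

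Fix $X$ as in (b). An edge has $15$ or more vertices in $X$ with probability at most $(|X|/m)^{15}\le\delta/(24N)$. The expected number of such edges is at most $2Km/6$. By the Chernoff bound, their number reaches $2Km$ with probability at most $2^{-2Km}$. There are at most $2^{Km}$ sets $X$, so (a) and (b) hold together with positive probability. □

Fix such edges and index them by $[k]$. Let $\Sigma=\mathbb F_2^{\log_2q}$. The cheap products are
$$U=[k]\times\Sigma^K,\qquad n=kq^K.$$
Product $(e,\sigma)$ owns the $K$ features
$$\big(e_i,\ \sigma_i,\ \mathrm{tag}_i(e,\sigma)\big)\in V\times\Sigma\times[H],\qquad i\in[K],$$
each of weight $1/K$. The tags are chosen below. Let $f$ be the resulting coverage function.

For $y\in\Sigma^V$, write $y_e=(y_{e_1},\dots,y_{e_K})$ and put
$$G(y)=\{(e,y_e):e\in[k]\}.$$
Every feature of this set has the form $(v,y_v,\cdot)$. Hence $f(G(y))\le mH=\delta k$, and $G(y)$ is compressed whatever the tags are.

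We use strings $\xi\in(\Sigma^K)^k$. They consist of $k$ blocks $\xi_e$ and have $\ell=kK\log_2q$ bits. Choose a $k\times\ell$ matrix $\Phi$ over $\mathbb F_2$ in which any $2d$ columns are independent. The columns can be chosen greedily, since $\sum_{t<2d}\binom\ell t<2^k$ for $C$ large. For uniform $x\in\mathbb F_2^k$, the string $\phi(x)=x\Phi$ is then $2d$-wise uniform.

Given sets $\Gamma_e\subseteq\Sigma^K$, a string $\xi$ selects the products
$$B(\xi)=\{(e,\sigma):\sigma+\xi_e\in\Gamma_e\}.$$

Part (a) of the next lemma is an instance of the fact that random sets support limited independence (Austrin and Håstad [2]). We include a direct proof.

**Lemma 5.** *The sets $\Gamma_e$ and the tags can be chosen so that*

*(a) each $\Gamma_e$ supports a rational distribution $\nu_e$ under which any three coordinates are uniform on $\Sigma^3$;*

*(b) $B(\phi(x))$ is expanding for every $x\in\mathbb F_2^k$.*

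*Proof.* Let $\Gamma_e=\{\gamma_{e,1},\dots,\gamma_{e,N}\}$. Choose all these points and all tags independently and uniformly. We show that (a) holds with probability at least $2^{-k}$, and that (b) fails with probability less than $2^{-k}$.

(a) Put $\beta=1/(3K^3q^3)$. By Hoeffding's inequality and (5), with probability at least $1/2$ every nontrivial character of $\Sigma^K$ has average in $[-\beta,\beta]$ over the $N$ points of edge $e$. These events are independent for different edges. We show that each implies (a) for its edge.

Let $\chi_1,\chi_2,\dots$ be the nontrivial characters that depend on at most three coordinates. There are at most $K^3q^3$ of them, and we need a distribution on $\Gamma_e$ that gives them all mean zero. If there is none, separation yields a function $u=\sum_iu_i\chi_i$ with $\sum_i|u_i|=1$ that is positive on $\Gamma_e$. Since $u\le1$, averaging over the $N$ points gives
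$$\beta\ge\operatorname{avg}u\ge\operatorname{avg}u^2\ge\sum_iu_i^2-\beta\ge2\beta,$$
a contradiction. The distribution can be taken rational because its defining linear system is rational.

(b) Fix $x$, put $\xi=\phi(x)$, and fix $I\subseteq[k]\times[N]$ with $|I|\le k$. The index $(e,t)$ names the product $(e,\gamma_{e,t}+\xi_e)$. Every subset of $B(\xi)$ of size at most $k$ is named, without repetition, by some such $I$.

An index $(e,t)$ has $K$ incidences, one at each vertex of $e$. Each incidence carries a label in $\Sigma\times[H]$, consisting of its value and its tag. If a product is named more than once, give its later copies fresh independent tags. This changes nothing on the event that the named products are distinct, and it makes all $K|I|$ labels independent and uniform.

Order the incidences. Call one a *repeat* if its label has already occurred at the same vertex. When the named products are distinct, they form a set $S$ with
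$$f(S)=|S|-(\text{number of repeats})/K.$$
It therefore suffices to bound the number of repeats by $\delta Kk=60k$.

Let $X$ be the set of vertices with more than $\sqrt qH$ incidences. It is determined by $I$, and $|X|\le Kk/(\sqrt qH)=Km/(\delta\sqrt q)$. Each edge has at most $N$ indices. By Lemma 4(b), the number of incidences at $X$ is at most
$$15k+2Km\cdot N\cdot K=30k .$$

An incidence outside $X$ is a repeat with conditional probability at most $\sqrt qH/(qH)=q^{-1/2}$. So the probability of $30k$ or more such repeats is at most $2^{Kk}q^{-15k}$. There are $2^k$ choices of $x$ and at most $(3N)^k$ choices of $I$. By (5), the probability that (b) fails is at most $(6\cdot2^Kq^{-8})^k<2^{-k}$. □

### 4.3 Complexity

**Theorem 2.** *For every $\epsilon\in(0,1)$ and all sufficiently large $J$, there is a ranking model on $J$ products, with supermodular odds and polynomially many lists, for which every relaxation of ratio $2-\epsilon$ has size $2^{\Omega(J)}$.*

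*Proof.* Apply Lemmas 1 and 2 to the coverage function just constructed. Let $\mathcal Q$ be a relaxation of size $s$ and ratio $2-\epsilon$. By Lemma 3, Lemma 5(b) and (2), the objective $r^{B(\phi(x))}$ is at most $2-5\zeta$ on $\mathcal Q$ for every $x$. These inequalities are the rows of our matrix.

A column is a pair $(y,\gamma)$. Here $y\in\Sigma^V$ is uniform and, independently, each $\gamma_e$ is drawn from $\nu_e$. Since the $\nu_e$ are rational, we can make the distribution of columns uniform by repeating them. The offer set of the column is $G(y)+h$, and its string $\psi$ has blocks
$$\psi_e=y_e+\gamma_e .$$
In particular $G(y)\subseteq B(\psi)$.

We claim that any $2d$ or fewer blocks of $\psi$ are jointly uniform. We use the peeling argument familiar from constraint satisfaction (Benabbas, Georgiou, Magen, and Tulsiani [3]). Among the given edges, take $e$ as in Lemma 4(a). Call a vertex of $e$ private if none of the other given edges contains it. Condition on all $\gamma_{e'}$ with $e'\ne e$, and on $y$ outside the private vertices. This fixes the other given blocks. The at most three non-private coordinates of $\psi_e$ are uniform because of $\gamma_e$. Given $\gamma_e$, the private coordinates are uniform because of $y$. So $\psi_e$ is uniform and independent of the other given blocks, and the claim follows by induction. Hence $\psi$ is $2d$-wise uniform.

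Define
$$F_{y,\gamma}(\xi)=\tfrac12\Big(2-5\zeta-r^{B(\xi)}\cdot P\big(G(y)+h\big)\Big).$$
The fare of $(e,y_e)$ depends only on the block $\xi_e$. So $F_{y,\gamma}$ has degree at most $K\log_2q$, which is at most $d$ for large $m$. The matrix $M$ with entries $F_{y,\gamma}(\phi(x))$ is half the matrix of slacks. Its entries lie in $[0,1]$, and its psd rank is at most $s+1$.

Take $\rho=1-\zeta/(K\log_2q)$. The flips leave a given block of $\psi$ unchanged with probability at least $1-\zeta$. So each product of $G(y)$ keeps its positive fare with at least this probability. Lemma 3 now gives
$$E\,F_{y,\gamma}(\tilde\psi)\le\tfrac12\big(2-5\zeta-(1-\zeta)(2-2\zeta)\big)\le-\zeta/2 .$$
By the rank inequality,
$$c_2(s+1)^2\ge(\zeta/2)\exp\big(c_1d(1-\rho)^{3/2}\big).$$
Here $\rho$ is a constant, $d=\lfloor m/C\rfloor$ and $J=Dq^Km+1$. Hence $s=2^{\Omega(J)}$. For other values of $J$, add a bounded number of products that nobody buys. □

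The order of the exponent is best possible, since the $2^J$ columns of $CDLP$ describe $\mathcal P$ exactly.

## 5 Separation for different representations

Theorem 2 does not cover methods that adapt to the fares, such as column generation. We turn to those now.

An algorithm has *factor* $\alpha$ if it returns a number in $[R^*/\alpha,R^*]$. An algorithm that finds an offer set with such a revenue is a special case. By (2), factor $2-\epsilon$ distinguishes the two cases of Lemma 3. So does one exact solution of the separation problem, with $z=3/2$.

### 5.1 Oracle

A query at $S$ returns the vector $P(S)$ exactly. We use the hidden-set functions of Svitkina and Fleischer [17].

**Theorem 3.** *Let $\epsilon\in(0,1)$. Suppose a randomized algorithm achieves factor $2-\epsilon$ with probability at least $2/3$ on every regular model with supermodular odds. Then it makes $2^{\Omega(J)}$ queries in the worst case.*

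*Proof.* Let $k=\lfloor\delta n/6\rfloor$, and let $G$ be a uniformly random $k$-subset of $U$. Define
$$f_0(S)=\min\{k,|S|\},\qquad f_G(S)=\min\big\{k,\ |S\setminus G|+\min\{|S\cap G|,\delta k\}\big\}.$$
Both are submodular, with increments in $[0,1]$. Use model (3) with $\pi_j(S)=(1-a(S))/|S|$ and fares $r^U$. The answer to a query at $S$ or $S+h$ then depends on $f$ only through $f(S)$. The set $U$ is expanding for $f_0$, and $G$ is compressed for $f_G$. So the algorithm distinguishes the two models.

Fix $S$, and fix $S'\subseteq S$ of size $\min\{k,|S|\}$. If $f_G(S)\ne f_0(S)$, then $|S\setminus G|+\delta k<|S'|$, and hence $|S'\cap G|>\delta k$. With $t=\lceil\delta k\rceil$, this event has probability at most
$$\binom kt\Big(\frac kn\Big)^t\le\Big(\frac{3k}{\delta n}\Big)^t\le2^{-\delta k}.\tag{6}$$

Fix the random choices of an algorithm that makes at most $Q$ queries, and run it on $f_0$. By (6), its run on $f_G$ is identical except with probability $Q2^{-\delta k}$. Averaging over its random choices gives $Q2^{-\delta k}\ge1/3$. □

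### 5.2 Explicit rankings

The *expansion* of a vertex set $S$ in a regular graph is the probability that one random step, from a uniform vertex of $S$, leaves $S$. The Small-Set Expansion Hypothesis of Raghavendra and Steurer [16] states that for every $\kappa>0$ there is $\mu>0$ for which the following two cases are NP-hard to distinguish. The input is a regular graph on $n$ vertices, and $k=\mu n$.

- *Yes:* some set of $k$ vertices has expansion at most $\kappa$.
- *No:* every set of $k$ vertices has expansion at least $1-\kappa$.

Our features are samples of neighbors of a vertex, a device also used for vertex expansion by Louis, Raghavendra, and Vempala [14].

**Theorem 4.** *Assume the Small-Set Expansion Hypothesis. For every $\epsilon\in(0,1)$, factor $2-\epsilon$ is NP-hard for ranking models with supermodular odds, given by their lists and probabilities.*

*Proof.* In this proof put $K=2/\delta$ and $\kappa=\delta/(6K)$. We may assume $k\ge2$. Let $U$ be the vertex set, and let $W$ be the symmetric transition matrix of the random walk.

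Each tuple $(j_1,\dots,j_K)\in U^K$ is a feature, owned by its entries, with weight $K^{-1}\sum_v\prod_iW_{vj_i}$. Writing $u=W\mathbf 1_S$, we get
$$f(S)=\frac1K\sum_v\big[1-(1-u_v)^K\big].$$
In particular $f(\{j\})\le\sum_vW_{vj}=1$. Since $n/k$ is constant, the model of Lemma 2 can be written down in polynomial time. Use the fares $r^U$.

In the Yes case, let $G$ be the set of small expansion. Then
$$f(G)\le k/K+\sum_{v\notin G}u_v\le k/K+\kappa k\le\delta k,$$
so $G$ is compressed.

In the No case, $\mathbf 1_X^\top W\mathbf 1_X\le\kappa k$ whenever $|X|\le k$. If $k<|X|\le2k$, a random $k$-subset of $X$ retains any given pair with probability at least $1/6$. So $\mathbf 1_X^\top W\mathbf 1_X\le6\kappa k$ whenever $|X|\le2k$.

Let $|S|\le k$. Apply this bound to the union of $S$ with the positions of the $k$ largest entries of $u$. Those entries sum to at most $6\kappa k$, so every other entry is at most $6\kappa$. Since $u_v\le1$ and $\sum_vu_v=|S|$, we get $\sum_vu_v^2\le12\kappa k$. Therefore
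$$f(S)\ge\sum_v\Big(u_v-\frac K2u_v^2\Big)\ge|S|-\delta k .$$
So $U$ is expanding, and Lemma 3 completes the proof. □

### 5.3 Models without regularity

The definition in [18] does not require regularity. Any nonnegative odds, with $O_j(S)=0$ for $j\notin S$, define a model through $P_j=O_j/(1+\sum_iO_i)$. In this generality tractability ends very close to MNL.

**Proposition 1.** *Consider models with supermodular odds, given by an oracle and not necessarily regular.*

*(a) If at most one product has non-modular odds, separation can be done in polynomial time.*

*(b) If two products may have non-modular odds, achieving any finite factor with probability $2/3$ requires $2^{\Omega(J)}$ queries.*

*Proof.* (a) Let $h$ be the exceptional product. If $\theta_h\le0$, omit $h$ and offer the products with $\theta_j>0$. If $\theta_h>0$, the objective is supermodular and can be maximized in polynomial time (Grötschel, Lovász, and Schrijver [12]).

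(b) Take $f\in\{f_0,f_G\}$ as in Theorem 3, now with $\delta=1/2$ and $k\ge2$. Let $\Lambda\ge k+1$. The products are $U$, $h$ and $h'$. Each offered product of $U$ has odds one. For an offer set whose intersection with $U$ is $S$, put
$$O_{h'}=\Lambda^{1+2(|S|-f_0(S))}\ \text{ if $h'$ is offered},\qquad O_h=\Lambda^{2(|S|-f(S))}\ \text{ if $h$ and $h'$ are both offered}.$$
Otherwise these odds are zero. They lie in $\mathcal F$, as one sees by expanding the exponentials in power series.

Give $h$ fare one and all other products fare zero. For $f=f_0$ we have $O_h\le O_{h'}/\Lambda$, so $R^*\le1/\Lambda$. For $f=f_G$,
$$R(G+h+h')=\frac{\Lambda^k}{1+k+\Lambda+\Lambda^k}\ge\frac12 .$$
Since $\Lambda$ can be arbitrarily large, any finite factor distinguishes the two models. The bound follows from (6) as before. □

## 6 Conclusions and further research

The doubt expressed in [18] is justified for the supermodular class as a whole: separation requires exponentially many queries, even for regular models. What the regular models retain from MNL is a factor of two, attained by $SBLP$ with weights read from the $J$ singleton offer sets. No fare-independent linear or semidefinite relaxation of subexponential size guarantees a smaller constant.

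These results are asymptotic. The constants in Theorem 2 are very large, so it says little about short consideration sets, where enumeration remains practical.

Three questions remain open. Our hard instances have nonzero fares that differ by a factor of order $J^3$, and ranking models with bounded fare ratios may be easier. The models in Theorem 3 are regular but need not be ranking models, and we do not know the query complexity for the latter. Finally, we do not know whether Theorem 4 holds without the Small-Set Expansion Hypothesis.
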